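# A One-Inequality Proof of the Mismatch Bound for General Margin Hyperplane Classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Sakr, Kim, and Shanbhag bounded the probability that quantizing the inputs and weights of a margin hyperplane classifier changes its decision. We prove their bound by taking the expectation of a single pointwise inequality. The proof keeps their noise model and their constant $1/24$, and covers their four classifier types at once. That model discards products of noise terms. Separately, we show that the published bounds can fail when the products are kept, and we give exact versions for linear classifiers and non-linear input maps.**

*Index Terms*—**Fixed-point, quantization noise, mismatch probability, margin classifiers.**

## I. Introduction

A classifier running on a small device should use as few bits as its task allows. The number of bits can be found by simulation, but a formula is cheaper to evaluate and shows how to divide the bits between inputs and weights.

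Such formulas come from modeling rounding errors as additive noise, as in the analysis of adaptive filters [1]. Sakr *et al.* applied this model to linear support vector machines [2]. Sakr, Kim, and Shanbhag then treated neural networks [3] and four types of margin hyperplane classifier [4]. The last paper contains a geometric lower bound (GLB) on precision and a probabilistic upper bound (PUB) on the rate of changed decisions. We take the PUB [4, Theorem 2] as its main theorem, since it covers all four types and yields the paper's rule for allocating bits. Recent analyses of quantized networks use Cantelli's inequality [5] or Markov's inequality [6] to obtain different estimates.

The proofs of the PUB known to us [2]–[4] share one plan. They fix the input, compute the variance of the output noise, pass from a one-sided to a two-sided tail by symmetry, apply Chebyshev's inequality, and average over the input. In [4] the variance is listed for each classifier type, and the quadratic form needs an additional calculation with a random matrix.

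### A. Contributions

We replace that plan by one inequality, (4) below. Its right side consists of the terms of the PUB and of terms that are odd in the noise, so one expectation finishes the proof.

Two ingredients are borrowed. Describing the noise gains by gradients comes from [3] and from the kernel case of [4]. Bounding an indicator by a quadratic expression is the classical device behind Chebyshev's inequality. Our proof is thus still a second-moment argument, and its gain is that it has fewer steps.

We also examine the first-order approximation on which both bounds of [4] rest. We give counterexamples to the bounds without it, and exact replacements for two of the four classifier types. The proof of the PUB does not use these results. We do not revisit the training analysis of [4].

Section II fixes the model, and Section III proves the GLB and the PUB. Section IV treats the discarded terms, with proofs in the appendices. Section V concludes.

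## II. Background

### A. The Classifiers

Each classifier outputs the sign of a soft output $z$. The four types in [4] are the linear classifier, the non-linear input mapping (NLIM), the non-linear output mapping (NLOM) with a differentiable kernel $K$, and the quadratic form with a symmetric matrix $\mathbf K$. They are listed in Table I.

Inputs are quantized to $B_X$ bits and weights to $B_F$ bits. For NLIM, the quantized input is $\phi(\mathbf x)\in\mathcal R^{D_\phi}$; otherwise it is $\mathbf x\in\mathcal R^D$. For NLOM, the quantized weights are the support vectors $\mathbf s_k$. In the other three types the first input entry is the constant $1$, which has no error. We write $\mathbf a_-$ for $\mathbf a$ with its first entry deleted.

The quantized scalars form one input block of size $d_0$ and $m$ weight blocks of size $d$. Here $m=N_s$ for NLOM and $m=1$ otherwise. Let $\mathbf g_0,\mathbf g_1,\dots,\mathbf g_m$ be the gradients of $z$ with respect to these blocks. Norms are Euclidean and matrices are read as vectors, so $\|\mathbf x\mathbf x^T\|=\|\mathbf x\|^2$.

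| Type | $z$ | $\mathbf g_0$ | $d_0$ | $\mathbf g_k,\ k\ge1$ | $d$ |
|---|---|---|---|---|---|
| Linear | $\mathbf w^T\mathbf x$ | $\mathbf w_-$ | $D-1$ | $\mathbf x$ | $D$ |
| NLIM | $\mathbf w^T\phi(\mathbf x)$ | $\mathbf w_-$ | $D_\phi-1$ | $\phi(\mathbf x)$ | $D_\phi$ |
| NLOM | $\sum_{k=1}^{N_s}\alpha_kK(\mathbf s_k,\mathbf x)+b$ | $\sum_{k=1}^{N_s}\alpha_k\nabla_{\mathbf x}K(\mathbf s_k,\mathbf x)$ | $D$ | $\alpha_k\nabla_{\mathbf s_k}K(\mathbf s_k,\mathbf x)$ | $D$ |
| Quadratic form | $\mathbf x^T\mathbf K\mathbf x$ | $2(\mathbf K\mathbf x)_-$ | $D-1$ | $\mathbf x\mathbf x^T$ | $D^2$ |

TABLE I: Soft outputs and their gradients.

### B. The Noise Model

Put $\Delta_X=2^{1-B_X}$ and $\Delta_F=2^{1-B_F}$. The $j$th quantized scalar receives an error $e_j$ that is uniform on $[-\Delta/2,\Delta/2]$, where $\Delta=\Delta_X$ for inputs and $\Delta=\Delta_F$ for weights. Thus $\mathbb E[e_j^2]=\Delta^2/12$. The errors are independent of one another and of the random input $\mathbf X$. As in [4], this includes the errors in all $D^2$ entries of $\mathbf K$.

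In the *first-order model*, the fixed-point decision is the sign of

$$\hat z=z+\sum_j(\partial_jz)\,e_j, \tag{1}$$

where $\partial_j z$ is the derivative with respect to the $j$th quantized scalar. Both bounds of [4] are established in this model; see Step 1 of Appendices A and B there.

A *mismatch* is the event $z\hat z\le0$, and $p_m$ is its probability. Ties count as mismatches, so our bounds hold under any tie-breaking rule. The PUB divides by $z$, so we assume $z\ne0$ almost surely.

## III. Classifier Precision

This section uses the first-order model.

### A. Geometric Lower Bounds

We include the GLB for completeness and for use in Section IV. The argument is that of [4], written once for all four types. Define

$$G_X=\sqrt{d_0}\,\|\mathbf g_0\|,\qquad G_F=\sqrt d\,\sum_{k=1}^m\|\mathbf g_k\|.$$

**Theorem 1** (Geometric Lower Bound [4])**.** *No mismatch occurs at an input with $|z|>1$ if*

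$$2^{-B_X}G_X+2^{-B_F}G_F<1. \tag{2}$$

*Proof.* Cauchy–Schwarz on each block of (1) gives $|\hat z-z|\le2^{-B_X}G_X+2^{-B_F}G_F<1<|z|$. □

Solving (2) for $B_X$ gives $B_X>\log_2\big(G_X/(1-2^{-B_F}G_F)\big)$, subject to $B_F>\log_2G_F$. Solving for $B_F$ exchanges the roles of the two precisions. These are the eight bounds of [4, Table I].

### B. Probabilistic Upper Bounds

Define

$$E_1=\mathbb E\left[\frac{\|\mathbf g_0\|^2}{z^2}\right],\qquad E_2=\mathbb E\left[\frac{\sum_{k=1}^m\|\mathbf g_k\|^2}{z^2}\right].$$

With the gradients of Table I, these are exactly the entries of [4, Table II].

**Theorem 2** (Probabilistic Upper Bound [4])**.** *For each of the four classifier types, every input distribution, and all $B_X$ and $B_F$,*

$$p_m\le\frac1{24}\left(\Delta_X^2E_1+\Delta_F^2E_2\right). \tag{3}$$

*Proof.* Let $t_j=-(\partial_jz)e_j/z$ and $t=\sum_jt_j$. Then $\hat z=z(1-t)$, so a mismatch means $t\ge1$. Pointwise,

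$$2\cdot\mathbf 1\{t\ge1\}\ \le\ t^2+t|t|\ =\ \sum_jt_j^2+\sum_{i\ne j}t_it_j+t|t|. \tag{4}$$

The first sum has mean $(\Delta_X^2E_1+\Delta_F^2E_2)/12$. We may assume this is finite, and then every term is integrable. The other terms have mean zero: $t_it_j$ changes sign when $e_i$ is negated, and $t|t|$ changes sign when all errors are negated. Taking expectations in (4) gives (3). □

The proof never conditions on the input or forms a two-sided tail, and it invokes no tail inequality. The classifier enters only through its gradient. In particular, the identity $\|\mathbf x\mathbf x^T\|=\|\mathbf x\|^2$ replaces the random-matrix calculation in [4, Appendix B].

## IV. Precision Without Linearization

In the *exact model*, the errors are as before, but $\hat z$ is the soft output evaluated at the perturbed inputs and weights. For a linear classifier with error vectors $\mathbf q_w$ and $\mathbf q_x$,

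$$\hat z=(\mathbf w+\mathbf q_w)^T(\mathbf x+\mathbf q_x).$$

This differs from (1) by $\mathbf q_w^T\mathbf q_x$, a term also neglected in recent work such as [7]. The theorem statements in [4] do not mention the approximation, so one might read them as claims about the exact model. Under that reading they are false.

**Proposition 1.** *In the exact model, with all input and weight entries in $[-1,1]$:*

*(a) Theorem 1 can fail for a linear classifier, even when the errors come from rounding to the nearest grid point;*

*(b) Theorem 2 can fail for a linear classifier, at any given precisions $B_X,B_F\ge1$;*

*(c) an NLOM classifier can have $E_1=E_2=0$ and $p_m$ arbitrarily close to $1$.*

*Proof.* See Appendix A. □

For linear classifiers, small changes repair both bounds. Let $\rho=2^{-B_X}\sqrt{D-1}$, the largest possible value of $\|\mathbf q_x\|$.

**Theorem 3** (Exact Geometric Lower Bound)**.** *In the exact model, a linear classifier has no mismatch at $\mathbf x$ if*

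$$\rho\,\|\mathbf w\|+2^{-B_F}\sqrt D\,\|\mathbf x\|<|\mathbf w^T\mathbf x|. \tag{5}$$

*Proof.* See Appendix B. □

So the linear case of Theorem 1 becomes exact once $\|\mathbf w_-\|$ is replaced by $\|\mathbf w\|$. No second-order term is needed.

**Theorem 4** (Exact Probabilistic Upper Bound)**.** *In the exact model, a linear classifier satisfies*

$$p_m\le\frac1{24}\left(\Delta_X^2E_1+\Delta_F^2\,\mathbb E\left[\frac{3\|\mathbf X\|^2+\rho^2}{4\,(\mathbf w^T\mathbf X)^2}\right]\right). \tag{6}$$

*In particular, (3) holds unchanged if $\rho\le\|\mathbf X\|$ almost surely.*

*Proof.* See Appendix C. □

The last condition says that the input error cannot be longer than the input. Theorems 3 and 4 apply to NLIM classifiers after replacing $\mathbf x$ by $\phi(\mathbf x)$ and $D$ by $D_\phi$.

## V. Conclusion

The mismatch bound of [4] is the expectation of one pointwise inequality, for all four classifier types. The first-order model is a real hypothesis of that bound. For linear and NLIM classifiers it can be removed, with the same constant, whenever the input error cannot be longer than the input. For general kernels, Proposition 1(c) shows that an exact bound needs more information than $E_1$ and $E_2$. We have not derived exact bounds for kernels or quadratic forms.

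## Appendix A
## Counterexamples in the Exact Model

*(a)* Take $D=91$, $B_X=2$, $B_F=6$, and $w_1=x_1=1$. For small $\varepsilon>0$, choose the remaining coordinates as follows.

| Number of coordinates | $(64w_i,\ 4x_i)$ | After rounding |
|---|---|---|
| 80 | $(-1-\varepsilon,\ 1+\varepsilon)$ | $(-2,\ 2)$ |
| 10 | $(3-\varepsilon,\ 3-\varepsilon)$ | $(2,\ 2)$ |

In these units both grids consist of even integers. As $\varepsilon\to0$,

$$z\to1+\frac{10}{256},\qquad\|\mathbf w_-\|\to\frac{\sqrt{170}}{64},\qquad\|\mathbf x\|\to\frac{\sqrt{186}}4.$$

The left side of (2) therefore tends to

$$\frac{\sqrt{90\cdot170}+\sqrt{91\cdot186}}{256}<\frac{124+131}{256}<1.$$

Both hypotheses of Theorem 1 hold for small $\varepsilon$. Yet $\hat z=1+(-320+40)/256<0$.

*(b)* Take $\mathbf w=\mathbf X=(1,0,\dots,0)^T$. Then $E_1=0$ and $E_2=1$, so the right side of (3) is at most $1/24$. The exact output is

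$$\hat z=1+q_{w,1}+\sum_{i=2}^Dq_{w,i}\,q_{x,i}.$$

The products are independent and identically distributed, with mean zero and finite positive variance. By the central limit theorem, $\Pr\{\hat z<0\}\to1/2$ as $D\to\infty$.

*(c)* Take $K(\mathbf s,\mathbf x)=\exp(-\|\mathbf s-\mathbf x\|^2/2)$, $N_s=1$, $\alpha_1=1$, $\mathbf s_1=\mathbf X=\mathbf 0$, and $b=-\exp(-\varepsilon^2/2)$. Then $z>0$ and both gradients vanish. If $\mathbf q_s$ is the error in $\mathbf s_1$, then $\hat z<0$ whenever $\|\mathbf q_s-\mathbf q_x\|>\varepsilon$. The probability of this event tends to $1$ as $\varepsilon\to0$. □

## Appendix B
## Proof of the Exact Geometric Lower Bound

The argument is a projection form of the familiar triangle inequality for angles (see, e.g., [8]).

Suppose a mismatch occurs. By continuity, $(\mathbf w+\lambda\mathbf q_w)^T(\mathbf x+\lambda\mathbf q_x)=0$ for some $\lambda\in[0,1]$. Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf x+\lambda\mathbf q_x$. Then

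$$\mathbf P\mathbf w=-\lambda\mathbf P\mathbf q_w,\qquad(\mathbf I-\mathbf P)\mathbf x=-\lambda(\mathbf I-\mathbf P)\mathbf q_x.$$

It follows that

$$|\mathbf w^T\mathbf x|=\left|(\mathbf P\mathbf w)^T\mathbf x+\mathbf w^T(\mathbf I-\mathbf P)\mathbf x\right|\le\|\mathbf q_w\|\,\|\mathbf x\|+\|\mathbf w\|\,\|\mathbf q_x\|.$$

Since $\|\mathbf q_w\|\le2^{-B_F}\sqrt D$ and $\|\mathbf q_x\|\le\rho$, this contradicts (5). □

## Appendix C
## Proof of the Exact Probabilistic Upper Bound

Unimodality improves second-moment tail bounds, as in Gauss's inequality [9]. We use this improvement to absorb the product term.

We need two classical facts [10, Ch. 1]. A sum of independent random variables that are symmetric and unimodal about zero is again symmetric and unimodal about zero (Wintner). Every such variable has the law of $LU$, where $L\ge0$ and $U$ is uniform on $[-1,1]$ and independent of $L$ (Khinchin).

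Write $a_+=\max(a,0)$. We first show that, for all real $a$ and all $\ell\ge0$,

$$\Pr\{a+\ell U\ge1\}\le a_+^2+\ell^2/8. \tag{7}$$

The case $a\ge1$ is trivial, and the case $a<0$ follows from $a=0$. Let $0\le a<1$. The probability is zero unless $\ell>1-a$, and then it equals $\frac12\big(1-(1-a)/\ell\big)$. The arithmetic–geometric mean inequality gives

$$\frac1{2\ell}+\frac1{2\ell}+\frac{\ell^2}4\ge\frac3{16^{1/3}}>1.18.$$

Hence

$$2a^2+\frac{1-a}\ell+\frac{\ell^2}4\ \ge\ 2a^2+1.18\,(1-a)\ >\ 1,$$

where the last step holds because $2a^2-1.18a+0.18$ has negative discriminant. Rearranging gives (7).

Now put

$$R=-\frac{\mathbf w^T\mathbf q_x}{z},\qquad S=-\frac{\mathbf q_w^T(\mathbf X+\mathbf q_x)}{z}.$$

Then $\hat z=z(1-R-S)$ exactly, so a mismatch means $R+S\ge1$. Given $\mathbf X$ and $\mathbf q_x$, the variable $R$ is constant and $S$ is a linear combination of independent centered uniform variables. The conditional law of $S$ is therefore that of some $LU$, with second moment $\mathbb E[L^2]/3$. Applying (7) and averaging gives

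$$p_m\le\mathbb E[R_+^2]+\tfrac38\,\mathbb E[S^2].$$

By symmetry, $\mathbb E[R_+^2]=\frac12\mathbb E[R^2]=\Delta_X^2E_1/24$. Since $\mathbf q_x$ is centered and independent of $\mathbf X$, and $\mathbb E\|\mathbf q_x\|^2=\rho^2/3$,

$$\mathbb E[S^2]=\frac{\Delta_F^2}{12}\,\mathbb E\left[\frac{\|\mathbf X\|^2+\rho^2/3}{z^2}\right].$$

Substituting these two values gives (6). □

## References

[1] C. Caraiscos and B. Liu, "A roundoff error analysis of the LMS adaptive algorithm," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 32, no. 1, pp. 34–41, 1984.

[2] C. Sakr, A. Patil, S. Zhang, Y. Kim, and N. Shanbhag, "Understanding the energy and precision requirements for online learning," arXiv:1607.00669, 2016.

[3] C. Sakr, Y. Kim, and N. Shanbhag, "Analytical guarantees on numerical precision of deep neural networks," in *International Conference on Machine Learning*, 2017, pp. 3007–3016.

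[4] C. Sakr, Y. Kim, and N. Shanbhag, "Minimum precision requirements of general margin hyperplane classifiers," *IEEE Journal on Emerging and Selected Topics in Circuits and Systems*, 2019.

[5] S. Houache, Y. Traonmilin, and J.-F. Aujol, "Layerwise error attribution for fast and robust mixed-precision post-training quantization," arXiv:2610.09877, 2026.

[6] R. Liu and Y. Zhu, "On the relationship between model quantization and model inversion attacks," arXiv:2610.00382, 2026.

[7] M. Federici, B. van Breugel, P. Whatmough, and M. Nagel, "Dissecting quantization error: A concentration-alignment perspective," arXiv:2603.04359, 2026.

[8] E. Schubert, "A triangle inequality for cosine similarity," arXiv:2107.04071, 2021.

[9] F. Pukelsheim, "The three sigma rule," *The American Statistician*, vol. 48, no. 2, pp. 88–91, 1994.

[10] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.
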